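# A short proof of the optimal rate for block thresholding in linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai (2002) showed that a blockwise James–Stein vaguelet–wavelet estimator attains the rate $n^{-2\alpha/(1+2\alpha+2\gamma)}$ over Besov classes $B^\alpha_{p,q}$ with $p\ge2$ and $0<\alpha<r-\gamma$. Here $r$ is the regularity of the wavelet and $\gamma$ is the index of the operator. We give a short proof for the same block length and threshold, in which the block projection oracle inequality is replaced by an algebraic identity for the loss and one Chernoff bound. We work under Cai's conditions (a homogeneous operator with a support-preserving inverse, and a Bessel inequality), with their tacit conventions made explicit: homogeneity holds about every centre, the inverse is continuous, and the loss is measured on the interval that carries the function. For $1\le p<2$, in Cai's range of $\alpha$, we also find the exact order of the maximal risk. When $\gamma>0$, its logarithmic factor is larger than the one previously stated.

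*MSC:* primary 62G07; secondary 62G20

*Keywords:* Block thresholding; James–Stein rule; Linear inverse problems; Vaguelets; Wavelets

## 1. Introduction

In a linear inverse problem with white noise, a function $f$ has to be recovered from
$$dY(t)=(Kf)(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbb R,\qquad \varepsilon=\sigma/\sqrt n, \tag{1}$$
where $K$ is a known linear operator and $W$ is a standard Brownian motion. The function is supported in a known compact interval $I$, and the risk of an estimator is $R(\hat f,f)=E\|\hat f-f\|^2_{L^2(I)}$. The basic example is the estimation of a derivative, where $K$ is integration.

Donoho (1995a) found the minimax rates over Besov classes using the wavelet–vaguelet decomposition. Abramovich and Silverman (1998) proposed the vaguelet–wavelet decomposition (VWD), in which one denoises $Kf$ and then applies $K^{-1}$. Their term-by-term thresholding loses a logarithmic factor. Cai (2002) removed this factor for $p\ge2$ by applying a James–Stein rule to blocks of $\log n$ coefficients. That result, his Theorem 1, is the subject of this paper.

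The difficult step in Cai's proof is imported from Cai (1999). It is an oracle inequality derived from the unbiased risk formula of Stein (1981), combined with a separate lemma on chi-square tails. Cavalier and Tsybakov (2001) also use Stein's formula for blockwise rules.

Another line of argument compares the realized noise with the threshold. Donoho (1995b) did this for soft thresholding, and Hall et al. (1999) for block hard thresholding. Klopp and Noskov (2026) give an oracle inequality for block soft thresholding under an assumption on block deviations. Closest to our work are Chesneau et al. (2010a, b), who treat the block James–Stein rule under general noise and in deconvolution. The general condition (A2) of their first paper requires the noise energy in a block to stay, with high probability, below *a quarter* of the threshold. It therefore calls for a larger threshold than Cai's, whose constant they treat separately in the direct Gaussian model.

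We observe that the loss of the rule can be computed exactly. If $x=\mu+z$ and $c=(1-T/\|x\|^2)_+$, then
$$\|cx-\mu\|^2=(1-c)\|\mu\|^2+c\,(\|z\|^2-T). \tag{2}$$
Thus the rule does worse than the zero estimator by at most the excess of the noise energy over the *full* threshold $T$. The mean of this excess does not involve $\mu$, and Chernoff's method bounds it in one line. We need no unbiased risk estimate, no noncentral chi-square distribution, and no decomposition according to the sizes of the true and empirical blocks. Identity (2) is a case of Stewart's theorem in elementary geometry. We have not found it used for this purpose. The subsequent summation over levels is the standard one, as in Cai (2002).

Section 2 fixes notation and Section 3 defines the estimator. The results are stated in Section 4 and discussed in Section 5. Proofs are in Section 6, with the main argument in Section 6.1.

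## 2. Wavelets and the VWD

Let $\phi,\psi$ be compactly supported orthonormal father and mother wavelets with a common supporting interval. We assume that they are *$r$-regular*: both are of class $C^r$, and $\int t^\nu\psi(t)\,dt=0$ for $\nu=0,\dots,r$. For any function $g$, write $g_{j,k}(t)=2^{j/2}g(2^jt-k)$.

Fix a coarsest level $l$. For $j\ge l$, let $\Lambda_j$ be the set of $k$ for which the supporting interval of $\psi_{j,k}$ meets $I$, so that $|\Lambda_j|\le C2^j$. Throughout, $C$ denotes a positive constant that depends on neither $n$, $j$ nor the choice of $f$ in the class considered. The symbol $\|\cdot\|$ denotes the Euclidean norm.

The VWD works with the coefficients $\xi_k=\langle Kf,\phi_{l,k}\rangle$ and $\theta_{j,k}=\langle Kf,\psi_{j,k}\rangle$. Integrating the wavelets against $dY$ gives
$$\tilde y_k=\xi_k+\tilde z_k,\qquad y_{j,k}=\theta_{j,k}+z_{j,k}, \tag{3}$$
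with independent $N(0,\varepsilon^2)$ errors. We write $\theta_j=(\theta_{j,k})_{k\in\Lambda_j}$. For an operator of index $\gamma\ge0$, the vaguelets are $w_{j,k}=2^{-\gamma j}K^{-1}\psi_{j,k}$.

## 3. The block thresholding estimator

Let $J=\lfloor\log_2n\rfloor$, and let $L\ge 1$ be $\log n$ rounded to an integer in either direction. Define $\lambda$ and $T$ by
$$\lambda-\log\lambda=3+4\gamma,\quad\lambda>1,\qquad T=\lambda L\varepsilon^2 .$$
In particular $\lambda>4$.

For $l\le j\le J$, cut $\Lambda_j$ into consecutive blocks of length $L$, allowing a shorter block at each end. A subscript $b$ denotes restriction to the block $b$. Set
$$\hat\theta_b=\bigl(1-T/\|y_b\|^2\bigr)_+\,y_b, \tag{4}$$
and put $\hat\theta_j=0$ for $j>J$. The estimator of Cai (2002) is
$$\hat f_n=\sum_{k\in\Lambda_l}\tilde y_k\,K^{-1}\phi_{l,k}+\sum_{j=l}^J\sum_{k\in\Lambda_j}2^{\gamma j}\hat\theta_{j,k}\,w_{j,k}. \tag{5}$$

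## 4. Asymptotic results

Let $\tau=(\langle f,\phi_{l,k}\rangle)_k$ and $d_j=(\langle f,\psi_{j,k}\rangle)_k$. The Besov class $B^\alpha_{p,q}(M)$ consists of the functions supported in $I$ for which
$$\|\tau\|_p+\Bigl(\sum_{j\ge l}\bigl(2^{js}\|d_j\|_p\bigr)^q\Bigr)^{1/q}\le M,\qquad s=\alpha+\tfrac12-\tfrac1p, \tag{6}$$
with the usual change when $q=\infty$.

Cai's conditions (C) are the $r$-regularity of the wavelets together with the following.

* **(C1)** $K$ is linear and homogeneous of index $\gamma$.
* **(C2)** If $g$ is supported in an interval, then $K^{-1}g$ is supported in that interval.
* **(C3)** $\bigl\|\sum_{j\ge l}\sum_k a_{j,k}w_{j,k}\bigr\|_{L^2(\mathbb R)}^2\le A\sum_{j\ge l}\sum_k a_{j,k}^2$ for a fixed $A$ and all square summable $(a_{j,k})$.

We read these conditions with two conventions. First, $Kf\in L^2_{\rm loc}$ and $K^{-1}Kf=f$, where $K^{-1}$ is linear and continuous from $L^2_{\rm loc}$ into the distributions. This allows $K^{-1}$ to be applied term by term to a wavelet series. Second, homogeneity holds about every centre:
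$$K^{-1}[g(a(\cdot-t_0))]=a^\gamma(K^{-1}g)(a(\cdot-t_0)),\qquad a>0,\ t_0\in\mathbb R. \tag{7}$$

**Theorem 1** (Cai, 2002). *Assume model (1) and conditions (C). For all $0<\alpha<r-\gamma$, $2\le p\le\infty$, $1\le q\le\infty$ and $0<M<\infty$,*
$$\sup_{f\in B^\alpha_{p,q}(M)}R(\hat f_n,f)\le Cn^{-2\alpha/(1+2\alpha+2\gamma)}. \tag{8}$$

This is the minimax rate of Donoho (1995a).

**Remark 1.** The conventions cost no generality relative to the original argument. That argument starts from an expansion of $f$ and a Besov bound for $Kf$, displays (32) and (34) of Cai (2002). Our proof in Section 6.1 needs only (C3) and these two facts, in the form (10) and (11) below. It is valid for every operator and every real $\gamma\ge0$ for which they hold. It also bounds the loss over all of $\mathbb R$ whenever the expansion holds on $\mathbb R$. The conventions serve to *prove* the two facts. Section 6.4 shows that (8) can fail if homogeneity is required only about the origin, or if the loss is taken over $\mathbb R$.

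The same method settles the case $p<2$.

**Theorem 2.** *Assume model (1) and conditions (C). Let $1\le p<2$, $1\le q\le\infty$, $0<M<\infty$ and*
$$\max\{1/p,\ (1+2\gamma)(1/p-1/2)\}<\alpha<r-\gamma.$$
*Put $S=1+2\alpha+2\gamma$. Then, as $n\to\infty$,*
$$\sup_{f\in B^\alpha_{p,q}(M)}R(\hat f_n,f)\asymp n^{-2\alpha/S}(\log n)^{(2/p-1)(1+2\gamma)/S}. \tag{9}$$

**Remark 2.** Theorem 2 of Cai (2002) states an upper bound with logarithmic exponent $(2/p-1)/(S-4\gamma/p)$. This agrees with (9) when $\gamma=0$. When $\gamma>0$ it is strictly smaller, because
$$(1+2\gamma)(S-4\gamma/p)-S=2\gamma\bigl(S-2(1+2\gamma)/p\bigr)>0.$$
That exponent therefore needs correction. The conclusion that the estimator is within a logarithmic factor of the minimax rate is unaffected.

## 5. Concluding remarks

Identity (2) holds for every realization of the noise. In the proof of Theorem 1, the distribution of the noise within a block enters only through $E(\|z_b\|^2-T)_+$, and independence between blocks is never used. The equation defining $\lambda$ also has a direct explanation. It makes the Chernoff exponent equal to $1+2\gamma$, which offsets at most $Cn$ blocks of weight at most $n^{2\gamma}$.

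The price of the simplification is a constant. We bound the risk on a block with a large signal by about $4T$, where the oracle inequality gives about $T$. This does not affect either theorem.

## 6. Proofs

Two standard deterministic facts reduce the problem to sequence space. Cai (2002) states the first and quotes the second from Abramovich and Silverman (1998). We prove both in Section 6.2.

**Proposition 1.** *Under the hypotheses of either theorem, every $f\in B^\alpha_{p,q}(M)$ satisfies*
$$f=\sum_{k\in\Lambda_l}\xi_k\,K^{-1}\phi_{l,k}+\sum_{j\ge l}\sum_{k\in\Lambda_j}2^{\gamma j}\theta_{j,k}\,w_{j,k}\quad\text{in }L^2(I), \tag{10}$$
*with all terms square integrable, and*
$$\|\theta_j\|_p\le C2^{-j(s+\gamma)},\qquad j\ge l. \tag{11}$$

### 6.1. Proof of Theorem 1

**Lemma 1.** *Let $\mu,z\in\mathbb R^d$, $x=\mu+z$, $T>0$ and $c=(1-T/\|x\|^2)_+$, with $c=0$ if $x=0$. Then (2) holds, and*
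$$\|cx-\mu\|^2\le\min(\|\mu\|^2,4T)+2(\|z\|^2-T)_+. \tag{12}$$

*Proof.* Since $cx-\mu=cz-(1-c)\mu$, expanding the squares gives
$$\|cx-\mu\|^2=(1-c)\|\mu\|^2+c\|z\|^2-c(1-c)\|x\|^2 .$$
Either $c=0$ or $(1-c)\|x\|^2=T$, so the last term is $cT$. This proves (2), and hence the loss is at most $\|\mu\|^2+(\|z\|^2-T)_+$.

Also $\|cx-x\|=\min(\|x\|,T/\|x\|)\le\sqrt T$. So the loss is at most $2T+2\|z\|^2\le4T+2(\|z\|^2-T)_+$. □

*The noise.* For a block of length $d\le L$, the variable $\|z_b\|^2/\varepsilon^2$ is $\chi^2_d$. Take $v=(1-1/\lambda)/2$, so that $Ee^{v\chi^2_d}=\lambda^{d/2}\le\lambda^{L/2}$. Since $u_+\le e^{vu}/v$,
$$E(\|z_b\|^2-T)_+\le\frac{\varepsilon^2}{v}\,\lambda^{L/2}e^{-(\lambda-1)L/2}=\frac{\varepsilon^2}{v}\,e^{-(1+2\gamma)L}\le Cn^{-2-2\gamma}. \tag{13}$$

*The sum over blocks.* Subtract (10) from (5). The coarse part has a fixed number of terms and contributes $O(1/n)$. By (C3),
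$$R(\hat f_n,f)\le\frac Cn+C\sum_{j\ge l}2^{2\gamma j}E\|\hat\theta_j-\theta_j\|^2 .$$
Apply (12) to every block. There are at most $Cn$ blocks, each of weight $2^{2\gamma j}\le n^{2\gamma}$, so by (13) the noise terms total $O(1/n)$. Thus
$$R(\hat f_n,f)\le\frac Cn+C\sum_{j=l}^J2^{2\gamma j}\sum_{b\subset\Lambda_j}\min(\|\theta_b\|^2,T)+C\sum_{j>J}2^{2\gamma j}\|\theta_j\|^2. \tag{14}$$

For $p\ge2$, Hölder's inequality and (11) give
$$\|\theta_j\|\le|\Lambda_j|^{1/2-1/p}\|\theta_j\|_p\le C2^{-j(\alpha+\gamma)}.$$
In particular (14) is bounded uniformly in $f$, so we may assume that $n$ is large. Choose $m$ with $2^m\asymp n^{1/(1+2\alpha+2\gamma)}$. Then $l\le m\le J$, and the number of blocks at levels $j\le m$ is at most
$$C2^m/L+2(m-l+1)\le C2^m/L.$$
In (14), bound the minimum by $T$ when $j\le m$ and by $\|\theta_b\|^2$ when $j>m$. This gives
$$R(\hat f_n,f)\le\frac Cn+C\,2^{2\gamma m}\,\frac{2^m}{L}\,\frac Ln+C\sum_{j>m}2^{-2\alpha j}\le Cn^{-2\alpha/(1+2\alpha+2\gamma)}.\qquad\square$$

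### 6.2. Proof of Proposition 1

The estimates here are standard in wavelet theory; see Meyer (1992). Write $D$ for differentiation. The wavelets at a given level have bounded overlap, so for $1\le p\le\infty$ and $0\le\nu\le r$,
$$\Bigl\|D^\nu\sum_ka_k\psi_{j,k}\Bigr\|_p\le C2^{j(\nu+1/2-1/p)}\|a\|_p. \tag{15}$$
The same holds for $\phi$. In the other direction we have the following.

**Lemma 2.** *Let $U$ be an interval, $1\le p\le\infty$, $\nu\in\{0,\dots,r\}$ and $D^\nu h\in L^p(U)$. As $k$ ranges over the indices for which $\psi_{j,k}$ is supported in $U$,*
$$\bigl\|(\langle h,\psi_{j,k}\rangle)_k\bigr\|_p\le C2^{-j(\nu+1/2-1/p)}\|D^\nu h\|_{L^p(U)}.$$

*Proof.* By the vanishing moments, $\psi=D^\nu\Psi$ for a bounded $\Psi$ with the same supporting interval. Hence $\langle h,\psi_{j,k}\rangle=\pm2^{-j\nu}\langle D^\nu h,\Psi_{j,k}\rangle$. Apply Hölder's inequality on the supporting interval of $\Psi_{j,k}$ and use bounded overlap. □

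*The operator.* We use two classical facts (Schwartz, 1966, Chapters VI and III). A continuous linear map from test functions to distributions that commutes with translations is convolution with a distribution. A distribution supported at the origin is a finite linear combination of the Dirac mass and its derivatives.

By (7) with $a=1$, the first fact applies to $K^{-1}$. Applying (C2) to an approximate identity shows that the kernel is supported at the origin. So $K^{-1}=\sum_\nu\kappa_\nu D^\nu$ on test functions, and by density on $L^2_{\rm loc}$. Dilation in (7) eliminates every term with $\nu\ne\gamma$. Conditions (C), as read here, therefore force $\gamma$ to be an integer and
$$K^{-1}=\kappa D^\gamma,\qquad\kappa\ne0. \tag{16}$$

*Proof of (11).* Let $u$ be the part of the wavelet expansion of $f$ consisting of the father terms and the levels below $j$. By (6), $\|d_i\|_p\le M2^{-is}$. Sum (15) over levels and use $0<\alpha<r-\gamma$ to obtain
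$$\|f-u\|_p\le C2^{-j\alpha},\qquad\|D^{r-\gamma}u\|_p\le C2^{j(r-\gamma-\alpha)}.$$
Choose $g$ with $\kappa D^\gamma g=u$. Then $\kappa D^\gamma(Kf-g)=f-u$. Apply Lemma 2 with $U=\mathbb R$ to $g$ with $\nu=r$, and to $Kf-g$ with $\nu=\gamma$. Both bounds are $C2^{-j(s+\gamma)}$, and their sum gives (11).

*Proof of (10).* The wavelet series of $Kf$ converges unconditionally in $L^2_{\rm loc}$, so $K^{-1}$ may be applied term by term. By (C2), the terms with $k\notin\Lambda_j$ vanish on $I$. The others are square integrable by (16), since $\gamma<r$. By (11),
$$2^{\gamma j}\|\theta_j\|\le C2^{-j\min(\alpha,s)},$$
and $\min(\alpha,s)>0$ under either set of hypotheses. So the remaining series converges in $L^2$ by (C3), and its sum equals $f$ on $I$. □

If $Kf$ vanishes outside $I$, the discarded coefficients are zero and (10) holds on all of $\mathbb R$.

### 6.3. Proof of Theorem 2

Choose $m$ with $2^{mS}\asymp nL^{2/p-1}$, so that $l\le m\le J$ for large $n$. Put $\rho_n=2^{(1+2\gamma)m}/n$, which has the order stated in (9).

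*Upper bound.* The derivation of (14) did not use $p\ge2$. As before, the levels $j\le m$ contribute at most $C\rho_n$. For $m<j\le J$, use
$$\min(\|\theta_b\|^2,T)\le T^{1-p/2}\|\theta_b\|^p\le T^{1-p/2}\|\theta_b\|_p^p.$$
The hypothesis on $\alpha$ gives $pS/2>1+2\gamma$. So by (11) these levels contribute at most
$$CT^{1-p/2}\sum_{j>m}2^{j(1+2\gamma-pS/2)}\le C(L/n)^{1-p/2}\,2^{m(1+2\gamma-pS/2)}\le C\rho_n .$$
Finally $\|\theta_j\|\le\|\theta_j\|_p$ and $s>1/2$, so the levels $j>J$ contribute at most $Cn^{-2s}\le C/n$.

*Lower bound.* We make two observations. First, let $\hat g$ be the wavelet series with coefficients $\tilde y_k$ and $\hat\theta_{j,k}$, so that $\hat f_n=K^{-1}\hat g$. Apply Lemma 2 to $\hat g-Kf$ with exponent $2$, $\nu=\gamma$ and $U=I$. For every $j\ge l$ this gives
$$\|\hat f_n-f\|_{L^2(I)}^2\ge C^{-1}2^{2\gamma j}\sum_{k:\ \operatorname{supp}\psi_{j,k}\subset I}(\hat\theta_{j,k}-\theta_{j,k})^2. \tag{17}$$
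Second, a block with $\|\theta_b\|\le\frac12\varepsilon\sqrt L$ is estimated by zero with probability at least $1/2$. Indeed, since $\lambda>4$, this happens whenever $\|z_b\|\le\frac32\varepsilon\sqrt L$. By Markov's inequality that event has probability at least $5/9$.

At level $m$, choose $B\asymp2^m/L$ indices $k_1,\dots,k_B$ in distinct blocks, with each $\psi_{m,k_i}$ supported in $I$. For a constant $0<\delta\le1/2$, set
$$g=\delta\varepsilon\sqrt L\sum_{i=1}^B\psi_{m,k_i},\qquad f=\kappa D^\gamma g .$$
The choice of $m$ gives $\varepsilon\sqrt L\,B^{1/p}\asymp2^{-m(s+\gamma)}$. Hence (15) yields $\|D^\nu f\|_p\le C\delta2^{m(\nu-\alpha)}$ for $0\le\nu\le r-\gamma$, and Lemma 2 yields
$$2^{js}\|d_j\|_p\le C\delta\,2^{(j-m)(\alpha-\nu)}.$$
Take $\nu=0$ for $j\le m$ and $\nu=r-\gamma$ for $j>m$. These bounds decay geometrically in $|j-m|$, and $\|\tau\|_p\le C\|f\|_p\le C\delta$. Thus $f\in B^\alpha_{p,q}(M)$ for a small fixed $\delta$.

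Since $D^\gamma(Kf-g)=0$, the coefficients $\theta_{m,k}$ are those of $g$. Each chosen block is therefore estimated by zero with probability at least $1/2$. By (17),
$$R(\hat f_n,f)\ge C^{-1}2^{2\gamma m}B\,\delta^2\varepsilon^2L\asymp\rho_n.\qquad\square$$

### 6.4. Two examples concerning the conventions

*The loss over $\mathbb R$.* If $K$ is integration, then $\hat f_n$ has integral zero and is supported in a fixed bounded interval. Hence $\|\hat f_n-f\|_{L^2(\mathbb R)}\ge C^{-1}|\int f|$, which does not tend to zero when $\int f\neq0$.

*Homogeneity about the origin only.* Let $0$ be interior to $I$, let $r\ge2$, and put
$$Kf(t)=\int_{-\infty}^t(2+\operatorname{sgn}u)f(u)\,du .$$
This operator has index $1$ about the origin. Its inverse $g\mapsto g'/(2+\operatorname{sgn}t)$ inherits (C2), (C3) and (17) from differentiation.

Take a smooth $f$ in the class that equals a nonzero constant near $0$. Near $0$, the function $Kf$ is affine plus a nonzero multiple of $|t|$, so its coefficients there are a fixed multiple of $2^{-3j/2}\langle|\cdot|,\psi_{0,k}\rangle$. Only finitely many of these inner products are nonzero. At least one is nonzero, since otherwise, by scaling, $|t|$ would be a locally finite combination of the $C^1$ functions $\phi_{0,k}$.

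When $2^{3j}\asymp n$, a block containing such a coefficient has norm $O(\varepsilon)$. For large $n$ it is estimated by zero with probability at least $1/2$. Then (17) gives $R(\hat f_n,f)\ge C^{-1}n^{-1/3}$, so (8) fails for $\alpha>3/4$.
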